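# Exact Imitation of Random Data by Deterministic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning theory for chaotic systems models the data as Lipschitz measurements along a deterministic trajectory. We ask how much of a random process such measurements can reproduce *exactly*.

Let $D_\infty$ be the Frostman dimension of a compactly supported invariant measure of a diffeomorphism with nondegenerate periodic points. Let $U$ be a stationary process in $[0,1]^d$ with positive Hölder densities. We prove that if $qd<D_\infty$, then for every $n$ there is a Lipschitz observable such that any $q$ of its first $n$ measurements have exactly the joint law of the corresponding terms of $U$. If $qd>D_\infty$, there is none. For ergodic measures, the threshold for approximate imitation in Jensen-Shannon divergence is the Hausdorff dimension.

**Keywords:** Ergodic Dynamical Systems • Delay Coordinates • Prescribed Marginals • Generative Learning

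## 1 Introduction

The article [1] proves convergence rates for generative adversarial learning from a single trajectory of a system $(M,\nu,T)$ modeled by a Young tower. Its data are $Y_t=g(T^tx)$, and it makes two demands on the observable $g:M\to[0,1]^d$. The map $g$ must be Lipschitz, and the law $g_*\nu$ must have a positive Hölder density on the whole cube. A folding construction in [1] meets both demands when $\nu$ has a positive smooth density on a torus. For a dissipative system, however, $\nu$ is usually singular, and it is unclear whether any observable qualifies.

This is the first case of a broader question. The analysis in [1] replaces independence by a concentration inequality, but how much independence can its data model contain? More generally, which joint laws can $q$ measurements have?

For measurable observables there is a classical answer. Grillenberger and Krengel [7], Kieffer [9], and Alpern and Prasad [2] code aperiodic systems onto discrete processes with prescribed finite-dimensional marginals. Their codes have no continuity properties, and dimension plays no role.

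For regular observables, the theory of delay coordinates started by Takens [12] describes typical behavior. The closest result we know is due to Barański, Gutman and Śpiewak [3]. They identify the Hausdorff dimension of $\nu$ as the threshold for almost sure reconstruction. Below it, they show that consecutive measurements of a prevalent Lipschitz observable have an absolutely continuous law [3, Theorem 1.23]. This does not bound the density or allow one to choose it. In the absence of dynamics, Keleti, Máthé and Zindulka [8] map every compact space of Hausdorff dimension greater than $d$ onto $[0,1]^d$ by a Lipschitz map, without prescribing the image of a given measure.

We show that below the Frostman dimension the law can be prescribed exactly, simultaneously for all choices of $q$ times within any finite horizon (Theorem 4.5). For example, a three-dimensional attractor of volume zero can produce $n$ pairwise independent uniform measurements, for any $n$. The difficulty for $q\geq2$ is that the same function $g$ enters every coordinate of every window. Composing an approximate solution with a transport map would destroy this structure.

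The proof alternates random perturbations with exact corrections on finer and finer scales, in the spirit of Nash [11]. It borrows four other ideas: Gaussian fields regularize occupation measures [6], mass is moved by solving for a flux [10], finitely many moments can be matched by a topological argument [4], and Gram matrices can be controlled by matrix concentration [5]. The main additional ingredient is a seminorm that measures the interaction between different windows and stays small through all scales.

## 2 Measurements of a Deterministic System

**Assumption 2.1 (the system).** $(X,\rho)$ is a compact metric space that is doubling, i.e., every ball is covered by a bounded number of balls of half the radius. The map $T:X\to X$ is a bi-Lipschitz bijection preserving a nonatomic Borel probability measure $\nu$. For each $j\geq1$ there is $C_j$ such that, for all $r>0$, the set $\{x:\rho(x,T^jx)\le r\}$ is covered by $C_j$ balls of radius $r$.

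In particular, almost no point is periodic.

The last condition holds on a compact invariant set $X$ of a $C^1$-diffeomorphism if $1$ is not an eigenvalue of $DT^j(x)$ whenever $T^jx=x\in X$. Indeed, $T^j$ then has finitely many fixed points in $X$, and $\rho(x,T^jx)$ is bounded below by a constant times the distance to them. Lipschitz observables $X\to[0,1]^d$ extend coordinatewise to the ambient manifold.

**Definition 2.2 (dimensions).** The *Frostman dimension* of $\nu$ is
$$D_\infty=\sup\Big\{s\geq 0:\ \sup_{x\in X,\,r>0}r^{-s}\nu(B(x,r))<\infty\Big\}.$$
If $\nu$ is ergodic, the invariant function $\liminf_{r\to0}\log\nu(B(x,r))/\log r$ is almost surely constant. Its value $D_H\geq D_\infty$ is the *Hausdorff dimension* of $\nu$, that is, the least Hausdorff dimension of a set of full measure.

**Assumption 2.3 (the target).** Integers $d\geq1$ and $1\le q\le n$ are fixed. The process $(U_t)_{t\in\mathbb Z}$ in $[0,1]^d$ is stationary, and $2n-1$ consecutive terms have a strictly positive $\alpha$-Hölder density on the closed cube, where $0<\alpha\le1$.

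**Definition 2.4 (imitation error).** For $g:X\to[0,1]^d$, let
$$\Delta(g)=\max_{\tau\subseteq\{0,\dots,n-1\},\ \#\tau=q}d_{\rm JS}\Big(\operatorname{Law}_\nu(g\circ T^t)_{t\in\tau},\ \operatorname{Law}(U_t)_{t\in\tau}\Big).$$

The Jensen-Shannon divergence $d_{\rm JS}$ vanishes only for equal measures, takes its maximum $\log2$ on mutually singular ones, and is bounded by the total variation norm of the difference.

**Proposition 2.5 (obstructions).** *Let $g$ be Lipschitz. If $qd>D_\infty$, then $\Delta(g)>0$. If $\nu$ is ergodic and $qd>D_H$, then $\Delta(g)=\log2$.*

*Proof.* The map $G=(g,\dots,g\circ T^{q-1})$ is $L$-Lipschitz for some $L$. If $G_*\nu$ has a bounded density, then
$$\nu(B(x,r))\le G_*\nu\big(B(G(x),Lr)\big)\le Cr^{qd},$$
so $qd\le D_\infty$. If $qd>D_H$, then $G_*\nu$ is carried by a set of Hausdorff dimension less than $qd$, and is therefore singular. ∎

**Example 2.6 (tori and solenoids).** A hyperbolic automorphism of $\mathbb T^m$ with Lebesgue measure satisfies Assumption 2.1 and has $D_\infty=D_H=m$.

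For a singular example, take the attractor of
$$T(\theta,z)=\big(8\theta,\ \ell(\theta)z+\tfrac12e^{2\pi i\theta}\big),\qquad\theta\in\mathbb T,\ z\in\mathbb C,\ |z|\le1,$$
where $0<\ell\le1/6$ is smooth and minimal at $0$. Under the SRB measure, $\theta$ is uniform. Each fiber measure is carried by $8^j$ discs of equal mass, whose radii are the products of $\ell$ along the backward orbits of length $j$.

Sibling discs are separated by a fixed fraction of their parent's radius. Centers and logarithms of radii are uniformly Lipschitz in $\theta$. Hence $\nu(B(x,r))\asymp r8^{-j}$ on the attractor, where $j$ is the first generation whose disc around $x$ has radius below $r$. The fixed point and the ergodic theorem give
$$D_\infty=1+\frac{\log8}{\log(1/\ell(0))},\qquad D_H=1+\frac{\log8}{\int\log(1/\ell)\,d\theta}.$$
Each of the cases $2<D_\infty$, $D_\infty<2<D_H$ and $D_H<2$ occurs.

## 3 A Fourier Model of the Imitation Problem

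We first remove the boundary of the cube by folding, as in [1]. Let $\psi(z)=2\operatorname{dist}(z,\mathbb Z)$, applied coordinatewise to points of a torus. Replace every coordinate $U_{t,i}$ by $\pm U_{t,i}/2\in\mathbb T$, with independent fair signs. This gives a stationary process $\widetilde U$ with $\psi(\widetilde U_t)=U_t$. It suffices to imitate $\widetilde U$ by some $g:X\to\mathbb T^d$ and then take $\psi\circ g$.

Put $I=\{1-n,\dots,n-1\}$ and $\mathbb Y=(\mathbb T^d)^I$, with Haar measure $\lambda$. The density $f$ of $(\widetilde U_t)_{t\in I}$ is positive and $\alpha$-Hölder. We identify densities with measures and write $\|\cdot\|_b$ for the norm of $L^b(\lambda)$. For a map $g$ on $X$, let
$$\mathbf g=(g\circ T^t)_{t\in I},\qquad\nu_g=\mathbf g_*\nu .$$

For $k\in(\mathbb Z^d)^I$, let $|k|$ be the maximum norm and $\operatorname{supp}k=\{t:k_t\neq0\}$. Write $e_k(y)=e^{2\pi ik\cdot y}$ and $\hat\sigma(k)=\int e_k\,d\sigma$. Define
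$$\mathcal K_K=\{k:|k|\le K,\ \#\operatorname{supp}k\le q\},\qquad\mathcal P_K=\operatorname{span}\{e_k:k\in\mathcal K_K\},$$
and the projection $S_K\sigma=\sum_{k\in\mathcal K_K}\hat\sigma(k)\bar e_k$. Note that $\#\mathcal K_K=O(K^{qd})$.

Call $k$ *short* if its support has diameter less than $n$. For short $k$ and $t\in\operatorname{supp}k$, the shifted frequency $k^{(t)}_j=k_{j+t}$ is again supported in $I$. By stationarity, $\hat\nu_g$ and $\hat f$ take the same values at $k^{(t)}$ as at $k$. Our task is to solve $\hat\nu_g(k)=\hat f(k)$ for all short $k\in\bigcup_K\mathcal K_K$.

**Definition 3.1 (flux).** For $g:X\to\mathbb T^d$ and bounded $u:X\to\mathbb R^d$, define the $\mathbb R^d$-valued measure
$$J(g,u)=\int_0^1(\mathbf g+\theta\mathbf u)_*(u\,\nu)\,d\theta .$$
For an $\mathbb R^d$-valued measure $J$ on $\mathbb Y$ and short $k$, put
$$\operatorname{div}_kJ=2\pi i\sum_{t\in\operatorname{supp}k}k_t\cdot\hat J(k^{(t)}).$$

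**Lemma 3.2 (continuity equation).** *For short $k$, we have $\hat\nu_{g+u}(k)-\hat\nu_g(k)=\operatorname{div}_kJ(g,u)$.*

*Proof.* The $\theta$-derivative of $e_k(\mathbf g+\theta\mathbf u)$ is $2\pi i\sum_tk_t\cdot(u\circ T^t)\,e_k(\mathbf g+\theta\mathbf u)$. Integrate over $\theta$ and $\nu$, and compose the $t$-th summand with $T^{-t}$. ∎

The next lemma provides a starting point, with no control of the Lipschitz constants.

**Lemma 3.3 (weak imitation).** *There are Lipschitz maps $g_m:X\to\mathbb T^d$ with $\nu_{g_m}\to f$ weakly.*

*Proof.* Rokhlin's lemma gives disjoint sets $A,TA,\dots,T^{m-1}A$ of total measure at least $1-1/m$. Since $\nu$ is nonatomic, some measurable map sends the normalized measure on $A$ to the law of $(\widetilde U_0,\dots,\widetilde U_{m-1})$. Use its $j$-th component to define an observable on $T^jA$, and set the observable to zero elsewhere. Its $I$-window law is within $O(n/m)$ of $f$ in total variation. Lift the observable to $[0,1)^d$ and approximate it in $L^1(\nu)$, within $1/m$, by a Lipschitz map. ∎

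To produce a prescribed flux, we need the characters in $\mathcal P_K$ to be nearly orthonormal for a weighted version of $\nu_g$.

**Definition 3.4 (Gram seminorms).** For a signed measure $\sigma$ on $\mathbb Y$, let
$$[\sigma]_K=\sup\Big|\int p\,\overline{p'}\,d\sigma\Big|,\qquad[\sigma]=\sup_K[\sigma]_K .$$
The first supremum is over $p,p'\in\mathcal P_K$ with $\|p\|_2,\|p'\|_2\le1$, each depending on at most $q$ of the blocks $y_t$. The two sets of blocks may differ.

These seminorms are translation invariant, so convolution with a probability measure does not increase them. Also, $[h]\le\|h\|_\infty$ for functions $h$.

Appendix A constructs three kernels. The smoothing kernel $V_K$ has $\hat V_K(k)=1$ for $|k|\le2K$. The kernel $Q_K$ is its part with $\#\operatorname{supp}k\le q$, and $\Omega_K$ is a positive majorant of $Q_K$.

## 4 Quantitative Refinement of an Observable

### 4.1 Assumptions and Approach

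Fix $s>qd$, and then fix $\kappa>0$ and $a>2$ with
$$\kappa(3s+2qd+20)\le s-qd,\qquad\kappa\le\alpha/10,\qquad qd/a\le\kappa .$$
To a large integer $K$ we associate an amplitude $\delta=\delta_K=K^{-1+\kappa}$ and a length $r=r_K=K^{-1+3\kappa}$. Thus
$$r^sK^{qd+2qd\kappa}\le K^{-20\kappa}.\tag{1}$$

Let $w$ be a Lipschitz weight on $X$ with values in $[1/\max f,1/\min f]$, and write $\mu_g=\mathbf g_*(w\nu)$. Constants $C$, and the meaning of "large $K$", may depend on the system, the target and the parameters above. They do not depend on $g$ or $w$.

**Definition 4.1 (admissibility).** A Lipschitz map $g:X\to\mathbb T^d$ is *$(K,\varepsilon)$-admissible* if
$$|\hat\nu_g(k)-\hat f(k)|\le K^{-qd-2}\quad\text{for all short }k\in\mathcal K_K,\qquad\text{and}\qquad[V_K*(\mu_g-\lambda)]\le\varepsilon .$$

We pass from $K$ to $2K$ in two steps. Adding a Gaussian field damps the frequencies above $K$ and leaves an error given by a very small flux. A fixed point argument then cancels that flux exactly.

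To construct the field, take a maximal $r$-separated set $\{x_i\}$. Normalize the functions $(2-\rho(\cdot,x_i)/r)_+$ to obtain $\varphi_i$ with $\sum_i\varphi_i^2=1$. By doubling, the $\varphi_i$ have bounded overlap, are $C/r$-Lipschitz, and number at most $K^C$. With independent standard Gaussian vectors $\xi_i\in\mathbb R^d$, put
$$W=W_K=\delta\sum_i\varphi_i\xi_i,\qquad\Xi=1+\max_i|\xi_i| .$$

**Lemma 4.2 (the noise field).**

1. *We have $\|W\|_\infty\le C\delta\Xi$ and $\operatorname{Lip}W\le CK^{-2\kappa}\Xi$, where $\mathbb E\,\Xi^b\le C_b(\log K)^b$ for all $b\geq1$.*
2. *Each $W(x)$ has law $N(0,\delta^2\mathrm{Id})$. Restrictions of $W$ to sets at mutual distance greater than $4r$ are independent.*
3. *There is a Borel partition of $X$ into cells $X_i$ of diameter at most $2r$, colored with $C$ colors, such that the restrictions of $\mathbf W$ to the cells of any one color are independent.*

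*Proof.* The first two assertions follow from the construction and the Gaussian tail bound. For the third, assign each point to a nearest $x_i$. If $\mathbf W|_{X_i}$ involves $\xi_j$, then for some $t\in I$ both $\rho(x_j,T^tx_i)$ and $\rho(T^{-t}x_j,x_i)$ are at most $Cr$. By doubling, each cell involves boundedly many $\xi_j$, and each $\xi_j$ is involved in boundedly many cells. Color greedily so that cells sharing a variable get different colors. ∎

Let $\zeta$ be a standard Gaussian vector in $(\mathbb R^d)^I$, and let $\gamma=\gamma_K$ be the law of $\delta\zeta$ on $\mathbb Y$. Then
$$\hat\gamma(k)=e^{-2\pi^2\delta^2|k|_2^2}\le e^{-K^{2\kappa}}\qquad\text{for }|k|\geq K.\tag{2}$$

In Sections 4.2 and 4.3 we assume that $\nu(B(x,R))\le CR^s$ for all $x$ and $R$.

### 4.2 The Random Perturbation

**Proposition 4.3 (reduction to a small flux).** *Let $K$ be large and let $g$ be $(K,\varepsilon)$-admissible with $\varepsilon\le1$. There is a realization of $W$ with $\|W\|_\infty+\operatorname{Lip}W\le K^{-\kappa}$ such that*
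$$[V_{2K}*(\mu_{g+W}-\lambda)]\le\varepsilon+CK^{-2\kappa}.\tag{3}$$
*For this realization, there is a real $F\in\mathcal P_{2K}^d$ with $\|F\|_a\le K^{-1-5\kappa}$ and*
$$\hat\nu_{g+W}(k)-\hat f(k)=\operatorname{div}_kF\qquad\text{for all short }k\in\mathcal K_{2K}.\tag{4}$$

*Proof.* We show that each assertion holds with probability tending to one, uniformly in $g$ and $w$. For the bound on $W$, this follows from Lemma 4.2.

Admissibility and Lemma A.2 give $[\mu_g-\lambda]_K\le1$. Hence Lemma A.3 applies to $\mu_g$. Its bounds also hold for $\nu_g\le C\mu_g$.

Let $E$ be the set of $x$ for which two of the points $T^tx$, $t\in I$, are within $4r$ of each other. Assumption 2.1 gives $\nu(E)\le Cr^s$. For $x\notin E$, the vector $\mathbf W(x)$ has the law of $\delta\zeta$.

**Step 1: The Gram matrix.** Let $M(\sigma)=\big(\int e_k\bar e_{k'}\,d\sigma\big)_{k,k'\in\mathcal K_{16K}}$, so that $[\sigma]_{16K}\le\|M(\sigma)\|$. Splitting $X$ into cells writes $M(\mu_{g+W})=\sum_iA_i$ with positive semidefinite $A_i$. Taking traces and using (1),
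$$\|A_i\|\le R:=Cr^sK^{qd}\le CK^{-20\kappa}.$$
The measures $\mathbb E\mu_{g+W}$ and $\gamma*\mu_g$ differ only through $E$, so $\|\sum_i\mathbb EA_i-M(\gamma*\mu_g)\|\le CR$. Lemma A.3 gives $\|M(\gamma*\mu_g)\|\le\|M(\mu_g)\|\le C$. Consequently,
$$\Big\|\sum_i\mathbb E(A_i-\mathbb EA_i)^2\Big\|\le R\,\Big\|\sum_i\mathbb EA_i\Big\|\le CR .$$
Apply Theorem B.1 to each color, with deviation $K^{-2\kappa}$. Outside an event of probability at most $CK^{qd}\exp(-K^{16\kappa}/C)$, we get
$$[\mu_{g+W}-\gamma*\mu_g]_{16K}\le CK^{-2\kappa}.$$

Now decompose
$$\begin{aligned}V_{2K}*(\mu_{g+W}-\lambda)={}&\gamma*V_K*(\mu_g-\lambda)+(V_{2K}-V_K)*\gamma*(\mu_g-\lambda)\\&+V_{2K}*(\mu_{g+W}-\gamma*\mu_g).\end{aligned}$$
The first term has seminorm at most $\varepsilon$. The second has supremum norm at most $K^Ce^{-K^{2\kappa}}$ by (2). The third has seminorm at most $CK^{-2\kappa}$ by Lemma A.2. This proves (3).

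**Step 2: Fluctuation of the flux.** Write $J=J(g,W)$. For fixed $y$, we have $Q_K*J(y)=\sum_iZ_i$, where
$$Z_i=\int_0^1\!\!\int_{X_i}W\,Q_K(y-\mathbf g-\theta\mathbf W)\,d\nu\,d\theta .$$
Lemma A.1 and the bound $\Omega_K*\nu_g\le C$ give
$$\max_i|Z_i|\le C\delta\Xi\,r^sK^{qd},\qquad\sum_i|Z_i|\le C\delta\Xi\,(K\delta\Xi)^{2qd}.$$
By (1), it follows that $\sum_i|Z_i|^2\le C\delta^2K^{-20\kappa}\Xi^{2+2qd}$. Apply Proposition B.2 to each color and integrate over $y$ to obtain
$$\big(\mathbb E\|Q_K*(J-\mathbb EJ)\|_a^a\big)^{1/a}\le CK^{-1-9\kappa}(\log K)^{1+qd}.$$

Define a vector measure $\eta$ on $\mathbb Y$ by
$$\int\phi\,d\eta=\int_0^1\mathbb E\big[\delta\zeta_0\,\phi(\theta\delta\zeta)\big]\,d\theta .$$
The measure $\mathbb EJ-\eta*\nu_g$ has total variation at most $C\delta\nu(E)$. Its convolution with $Q_K$ is therefore bounded by $C\delta r^sK^{qd}$. By (1) and Markov's inequality, with probability tending to one,
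$$\|Q_K*(J-\eta*\nu_g)\|_a\le K^{-1-8\kappa}.\tag{5}$$

**Step 3: The remaining terms.** Since the blocks of $\zeta$ are i.i.d., for short $k$ we have
$$\operatorname{div}_k\eta=\int_0^1\frac{d}{d\theta}\,\mathbb E\,e_k(\theta\delta\zeta)\,d\theta=\hat\gamma(k)-1 .$$
Stationarity then gives $\operatorname{div}_k(\eta*\sigma)=(\hat\gamma(k)-1)\hat\sigma(k)$ for $\sigma=\nu_g$ and for $\sigma=f$. Together with Lemma 3.2, this yields
$$\hat\nu_{g+W}(k)-\hat f(k)=\operatorname{div}_k(J-\eta*\nu_g+\eta*f)+c_k,$$
where $c_k=\hat\gamma(k)\big(\hat\nu_g(k)-\hat f(k)\big)$.

The measure $\eta$ has total mass zero and $f$ is Hölder, so $\|\eta*f\|_\infty\le C\delta^{1+\alpha}\le CK^{-1-8\kappa}$.

Admissibility and (2) give $|c_k|\le K^{-qd-2}$ for all short $k\in\mathcal K_{2K}$. Also $c_0=0$. Summing over the nonzero short $k\in\mathcal K_{2K}$, set
$$h=\sum_k\frac{c_k\,k_0}{2\pi i\,|k|_2^2}\,\bar e_k .$$
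This function is $\mathbb R^d$-valued and $\|h\|_\infty\le CK^{-2}$. Since $c_{k^{(t)}}=c_k$, we have $\operatorname{div}_kh=c_k$.

Thus $F=S_{2K}(J-\eta*\nu_g+\eta*f+h)$ satisfies (4). By (5) and Lemma A.1, $\|F\|_a\le CK^{-1-8\kappa}$, which is at most $K^{-1-5\kappa}$ for large $K$. ∎

### 4.3 The Exact Correction

**Proposition 4.4 (realizing a small flux).** *There is $\varepsilon_0\in(0,\frac12]$, independent of $w$, such that the following holds for large $K$. Let $g$ be Lipschitz with $[\mu_g-\lambda]_{2K}\le2\varepsilon_0$. Let $F\in\mathcal P_{2K}^d$ be real with $\|F\|_a\le K^{-1-5\kappa}$. Then some $u:X\to\mathbb R^d$ satisfies $S_{2K}J(g,u)=-F$ and*
$$\|u\|_\infty\le CK^{-1-4\kappa},\qquad\operatorname{Lip}u\le CK^{-4\kappa}(\operatorname{Lip}g+\operatorname{Lip}w),$$
$$[V_{2K}*(\mu_{g+u}-\mu_g)]\le CK^{-4\kappa}.$$

*Proof.* Lemma A.3 again applies to $\mu_g$, and its bounds hold for $\nu_g$. Let $\mathcal B$ be the ball of real $p\in\mathcal P_{2K}^d$ with $\|p\|_a\le2K^{-1-5\kappa}$. For $p\in\mathcal B$, put
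$$u_p=w\cdot(p\circ\mathbf g).$$
Lemma A.1 and $qd/a\le\kappa$ give $\|p\|_\infty+K^{-1}\|\nabla p\|_\infty\le CK^{-1-4\kappa}$. So every $u_p$ satisfies the first two bounds, and $|\mathbf u_p|\le1/K$ for large $K$.

**Step 1: The linear part.** The part of $J(g,u_p)$ that is linear in $p$ is $p\,\mu_g$. Consider the operator
$$\mathcal Rh=S_{2K}\big((S_{2K}h)(\mu_g-\lambda)\big).$$
Grouping frequencies by support writes each element of $\mathcal P_{2K}$ as an orthogonal sum of boundedly many polynomials, each depending on at most $q$ blocks. Hence $\mathcal R$ has norm at most $C\varepsilon_0$ on $L^2$.

On $L^{2a}$ its norm is at most $C$, independently of $\varepsilon_0$. Indeed, for $p\in\mathcal P_{2K}$, Lemmas A.1 and A.3 give
$$\|S_{2K}(p\mu_g)\|_{2a}\le C\|\Omega_K*(|p|\mu_g)\|_{2a}\le C\|p\|_{L^{2a}(\mu_g)}\le C\|p\|_{2a}.$$
By Riesz-Thorin interpolation, the norm of $\mathcal R$ on $L^a$ is at most $C\varepsilon_0^{1/(a-1)}$. Fix $\varepsilon_0$ so that $\|\mathcal Rp\|_a\le\frac14\|p\|_a$ for all $p\in\mathcal P_{2K}^d$.

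**Step 2: The fixed point.** The mean value theorem and Lemma A.1 give
$$|Q_K*(J(g,u_p)-p\mu_g)|\le CK\|u_p\|_\infty^2\,(\Omega_K*\nu_g)\le CK^{-1-8\kappa}.$$
Define the continuous map
$$\Psi(p)=p-S_{2K}J(g,u_p)-F=-\mathcal Rp-S_{2K}\big(J(g,u_p)-p\mu_g\big)-F .$$
On $\mathcal B$ it satisfies $\|\Psi(p)\|_a\le\frac32K^{-1-5\kappa}+CK^{-1-8\kappa}$. For large $K$, it therefore maps the finite-dimensional ball $\mathcal B$ into itself. Brouwer's theorem provides a fixed point $p$, and $u=u_p$ solves $S_{2K}J(g,u)=-F$.

**Step 3: The Gram seminorm.** For $p_1,p_2\in\mathcal P_{16K}$, write $p_j^*=\Omega_K*|p_j|$. By Lemmas A.1 and A.3 and the Cauchy-Schwarz inequality,
$$\Big|\int p_1\bar p_2\,d(\mu_{g+u}-\mu_g)\Big|\le CK\|u\|_\infty\int p_1^*p_2^*\,d\mu_g\le CK^{-4\kappa}\|p_1\|_2\|p_2\|_2 .$$
Lemma A.2 now gives the last bound. ∎

### 4.4 Proof of the Imitation Thresholds

We can now state and prove the main result.

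**Theorem 4.5 (thresholds for imitation).** *Let Assumptions 2.1 and 2.3 hold, and let $g$ range over the Lipschitz maps $X\to[0,1]^d$.*

1. *If $qd<D_\infty$, then $\Delta(g)=0$ for some $g$. If $qd>D_\infty$, then $\Delta(g)>0$ for every $g$.*
2. *Suppose $\nu$ is ergodic. If $qd<D_H$, then $\inf_g\Delta(g)=0$. If $qd>D_H$, then $\Delta(g)=\log2$ for every $g$.*

*For $\beta$-Hölder observables with $0<\beta\le1$, the same statements hold with $\beta qd$ in place of $qd$.*

*Proof.* The negative statements are Proposition 2.5. The Hölder version follows by passing to the metric $\rho^\beta$, which preserves Assumption 2.1 and divides both dimensions by $\beta$.

**Assertion 1.** Take $s\in(qd,D_\infty)$. Let $K$ be large and let $g$ be $(K,\varepsilon)$-admissible with $\varepsilon\le\varepsilon_0$. Take $W$ and $F$ from Proposition 4.3. By (3) and Lemma A.2, Proposition 4.4 applies to $g+W$ and $F$, and yields some $u$.

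Put $g^+=g+W+u$. By (4) and Lemma 3.2,
$$\hat\nu_{g^+}(k)=\hat f(k)\qquad\text{for all short }k\in\mathcal K_{2K}.$$
Hence, for large $K$, the map $g^+$ is $(2K,\varepsilon+K^{-\kappa})$-admissible. It is uniformly within $CK^{-\kappa}$ of $g$. Writing $L(g)=1+\operatorname{Lip}w+\operatorname{Lip}g$, we also have
$$L(g^+)\le(1+CK^{-\kappa})L(g).\tag{6}$$
Fix $K_0$ such that this step works for all $K\geq K_0$ and $\sum_{j\geq0}(2^jK_0)^{-\kappa}\le\varepsilon_0/2$. This choice does not depend on $g$ or $w$.

To start the iteration, take $g_m$ from Lemma 3.3. Take Lipschitz functions $h_m$ on $\mathbb Y$, with values in $[1/\max f,1/\min f]$, that converge uniformly to $1/f$. With the weight $w=h_m\circ\mathbf g_m$, we have $\mu_{g_m}=h_m\nu_{g_m}\to\lambda$ weakly. Admissibility at $K_0$ involves only finitely many Fourier coefficients, so $g_m$ is $(K_0,\varepsilon_0/2)$-admissible for large $m$.

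Fix such an $m$ and its weight, and iterate the step with $K=2^jK_0$. The maps converge uniformly, and their Lipschitz constants stay bounded by (6). The limit $g$ is Lipschitz and satisfies $\hat\nu_g(k)=\hat f(k)$ for every short $k$ with $\#\operatorname{supp}k\le q$. Therefore $\Delta(\psi\circ g)=0$.

**Assertion 2.** Here a second moment argument, as in [3, 6], suffices. Take $s\in(qd,D_H)$ and $\varepsilon>0$. There are $r_0>0$ and a Borel set $X'$ with $\nu(X')>1-\varepsilon$ such that each $x\in X'$ has two properties: $\nu(B(x,R))\le R^s$ for $R\le r_0$, and the points $T^tx$, $t\in I$, are $r_0$-separated.

For large $K$, use independent noise fields to define
$$g=g_0+\sum_{j\geq0}W_{2^jK},$$
where $g_0$ is Lipschitz. By Lemma 4.2, $g$ is almost surely Lipschitz. Put $\sigma=\mathbf g_*(\nu|_{X'})$. Then $\mathbb E\sigma=\bar\gamma*(\mathbf g_0)_*(\nu|_{X'})$, where $\bar\gamma$ is the Gaussian on $\mathbb Y$ with variance $\sum_j\delta_{2^jK}^2$.

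For large $K$, we have $\|\bar\gamma*f-f\|_1\le\varepsilon$. Given $K$, Lemma 3.3 lets us choose $g_0$ with $\|\bar\gamma*(\nu_{g_0}-f)\|_1\le\varepsilon$. Thus $\|\mathbb E\sigma-f\|_1\le3\varepsilon$.

For a frequency $k$, let $K'$ be the largest number $2^jK$ not exceeding $\max(K,|k|)$. We have
$$\operatorname{Var}\hat\sigma(k)=\iint_{X'\times X'}\operatorname{Cov}\big(e_k(\mathbf g(x)),e_k(\mathbf g(x'))\big)\,d\nu\,d\nu .$$
The pairs whose orbit segments over $I$ come within $4r_{K'}$ of each other have measure at most $Cr_{K'}^s$. For all other pairs, the covariance vanishes if $K'=K$. If $K'>K$, integrating over $W_{K'}$ first and using (2) bounds it by $2\exp(-2K'^{2\kappa})$. Hence $\operatorname{Var}\hat\sigma(k)\le Cr_{K'}^s$, and (1) gives
$$\sum_{\#\operatorname{supp}k\le q}\operatorname{Var}\hat\sigma(k)\le C\sum_{j\geq0}(2^jK)^{-20\kappa},$$
uniformly in $g_0$.

By Parseval's identity, for large $K$ there is a realization in which every $q$-block marginal of $\sigma-\mathbb E\sigma$ has a density of $L^2$-norm at most $\varepsilon$. Restoring the mass outside $X'$ and folding gives $\Delta(\psi\circ g)\le5\varepsilon$. ∎

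**Corollary 4.6 (independent measurements).** *Let Assumption 2.1 hold, let $qd<D_\infty$, and let $\mu$ have a positive Hölder density on $[0,1]^d$. For every $n\geq q$, there is a Lipschitz observable such that any $q$ of $Y_0,\dots,Y_{n-1}$ are independent with law $\mu$. For every bounded measurable $\phi$, the first $q$ moments of $\frac1n\sum_{t<n}\phi(Y_t)$ then equal those of an i.i.d. sample.*

*Proof.* Take $U$ i.i.d. in Theorem 4.5, and expand the powers of the sum. ∎

For the solenoid with $\ell\equiv1/6$, we have $D_\infty=D_H\approx2.16$. Its scalar Lipschitz measurements can be pairwise independent and uniform over any finite horizon, although any three of them have a singular law. For a hyperbolic automorphism of $\mathbb T^m$, uniform scalar measurements can be $(m-1)$-wise independent over any finite horizon, and never $(m+1)$-wise independent.

**Remark 4.7 (smoother observables).** The threshold does not extend to $C^{1,\beta}$ observables. Let $X$ be a closed $m$-manifold, let $\nu$ have a density bounded above and below, and suppose that $g\in C^{1,\beta}$ has $\Delta(g)=0$. By compactness, $G=(g,\dots,g\circ T^{q-1})$ vanishes at some $x$. Every component of $g$ is then minimal at $x,\dots,T^{q-1}x$, so $|G|\le Cr^{1+\beta}$ on $B(x,r)$. Comparing masses gives $r^m\le Cr^{(1+\beta)qd}$, and hence $(1+\beta)qd\le m$.

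## 5 Conclusions and Outlook

Below the Frostman dimension, determinism places no restriction on the positive Hölder laws that Lipschitz measurements can imitate. Between the Frostman and Hausdorff dimensions of an ergodic measure, these laws can be approximated but not attained. Above the Hausdorff dimension, every such attempt is at maximal Jensen-Shannon distance from its target.

For systems satisfying Assumption 2.1, this locates the scope of the two hypotheses in [1]. They are incompatible when $d>D_\infty$, and every target density allowed in [1] occurs when $d<D_\infty$. The same applies to learning from clips of length $q$, with $qd$ in place of $d$. In particular, the exact law of the clips of a deterministic system can be that of white noise.

We have not settled the endpoint $qd=D_\infty$. It is sometimes attained, since $\psi(x_1)$ gives pairwise independent uniform measurements of Arnold's cat map.

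The observable also depends on the horizon $n$. This is unavoidable under Assumption 2.1, which admits ergodic torus translations, for which $g\circ T^t$ returns arbitrarily close to $g$. Whether Young towers with exponential tails allow a single Lipschitz observable to work for all horizons remains open.

## A Trigonometric Polynomials

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-2,2]$ and supported in $[-4,4]$. On $\mathbb T$, let
$$v_K(z)=\sum_j\chi(j/K)e^{2\pi ijz},\qquad\omega_K(z)=K\big(1+K\operatorname{dist}(z,\mathbb Z)\big)^{-2}.$$
Poisson summation gives $|v_K|+K^{-1}|v_K'|\le C\omega_K$. Let $V_K$ be the tensor product of $v_K$ over all coordinates of $\mathbb Y$, so that $\|V_K\|_1\le C$. Summing over $\tau\subseteq I$ with $\#\tau\le q$, define
$$Q_K(y)=\sum_\tau\prod_{t\in\tau}\big(v_K^{\otimes d}(y_t)-1\big),\qquad\Omega_K(y)=\sum_\tau\prod_{t\in\tau}\omega_K^{\otimes d}(y_t).$$

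**Lemma A.1 (kernel bounds).**

1. *We have $|Q_K|+K^{-1}|\nabla Q_K|\le C\Omega_K$, $\|\Omega_K\|_1\le C$ and $\|\Omega_K\|_\infty\le CK^{qd}$. Moreover, $\Omega_K(y+z)\le(1+K|z|)^{2qd}\Omega_K(y)$.*
2. *For $p\in\mathcal P_{16K}$, $p^*=\Omega_K*|p|$, $|z|\le1/K$ and $b\geq1$,*
$$|p(y+z)|+K^{-1}|\nabla p(y+z)|\le Cp^*(y)\le CK^{qd/b}\|p\|_b .$$
3. *For $1<b<\infty$, the operators $S_K$ are uniformly bounded on $L^b$, and $\|S_{2K}\sigma\|_b\le C_b\|Q_K*\sigma\|_b$.*

*Proof.* Assertion 1 follows from the one-dimensional bounds by expanding the products. For assertion 2, use $p=Q_{8K}*p$, the bound $\Omega_{8K}\le C\Omega_K$, and Hölder's inequality.

For assertion 3, $S_K$ is the cubic Fourier partial sum composed with a fixed linear combination of operators that average over blocks. Partial sums are uniformly bounded on $L^b$ by M. Riesz's theorem, applied in each coordinate. Finally, $S_{2K}\sigma=S_{2K}(Q_K*\sigma)$. ∎

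**Lemma A.2 (localization in frequency).** *We have $[\sigma]_K\le[V_K*\sigma]\le C[\sigma]_{8K}$.*

*Proof.* The first inequality holds because $\hat V_K=1$ on the spectrum of $p\overline{p'}$ for $p,p'\in\mathcal P_K$.

For the second, let $p,p'$ be trigonometric polynomials of any degree that depend on sets of blocks $\tau,\tau'$ of size at most $q$. Partition the frequency lattice into cubes of side $4K$, and decompose $p=\sum p_A$ and $p'=\sum p'_B$ accordingly.

Suppose $\int p_A\overline{p'_B}\,d(V_K*\sigma)\neq0$. Then some frequencies $k$ of $p_A$ and $k'$ of $p'_B$ satisfy $|k-k'|\le4K$. Let $l$ agree with $k$ on $\tau\cap\tau'$ and vanish elsewhere. Since $k$ vanishes outside $\tau$ and $k'$ vanishes outside $\tau'$, both $|k-l|$ and $|k'-l|$ are at most $4K$.

The polynomials $\bar e_lp_A$ and $\bar e_lp'_B$ therefore have degree at most $8K$, and they still depend only on $\tau$ and $\tau'$ respectively. The common factor $\bar e_l$ does not change the integral, which is thus at most $\|V_K\|_1[\sigma]_{8K}\|p_A\|_2\|p'_B\|_2$ in modulus. Each cube interacts with boundedly many others, so the Cauchy-Schwarz inequality finishes the proof. ∎

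**Lemma A.3 (sampling bounds).** *Let $\mu$ be a positive measure with $[\mu-\lambda]_K\le1$. Then $\Omega_K*\mu\le C$. For $1\le b\le\infty$, $p\in\mathcal P_{16K}$ and $h\in L^b(\mu)$,*
$$\|p\|_{L^b(\mu)}\le C\|p^*\|_{L^b(\mu)}\le C\|p\|_b,\qquad\|\Omega_K*(h\mu)\|_b\le C\|h\|_{L^b(\mu)}.$$

*Proof.* We have $[\mu]_K\le2$. Test this with $p=p'$ a translated, $L^2$-normalized Dirichlet kernel in the blocks $\tau$, where $\#\tau\le q$. It follows that the $\tau$-marginal of $\mu$ gives mass at most $CK^{-d\#\tau}$ to every cube of side $1/K$. Summing over a grid of such cubes yields $\Omega_K*\mu\le C$.

The kernel $\Omega_K(y-y')$ thus has bounded integrals against both $\lambda$ and $\mu$. The remaining bounds follow from Schur's test and Lemma A.1. ∎

## B Concentration Inequalities

**Theorem B.1 (matrix Bernstein inequality [13, Theorem 1.4]).** *Let $Z_i$ be finitely many independent, centered, self-adjoint $N\times N$ random matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then, for $t>0$,*
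$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\geq t\Big)\le2N\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

The following classical bound is symmetrization combined with Khintchine's inequality.

**Proposition B.2 (Marcinkiewicz-Zygmund inequality).** *For $a\geq2$ and independent random vectors $Z_i\in\mathbb R^d$ with finite $a$-th moments,*
$$\mathbb E\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|^a\le C_{a,d}\,\mathbb E\Big(\sum_i|Z_i|^2\Big)^{a/2}.$$
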